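# A Right-Angle Projection Method with the Conjugate Gradient Rate for Strictly Feasible Pairs of Convex Sets and Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echebest et al. (2005) accelerate projected aggregation methods by keeping each iterate in the halfspace determined by the previous step. On linear equations this gives a conjugate gradient method. We show that for inequalities its effect depends on where the halfspace is imposed.

Let $C_1,C_2\subset\Re^n$ be closed and convex, with a ball $B(u,r)\subset C_1$ centred at $u\in C_2$. From $x^0\in C_2$, project alternately onto the intersection of each set with that halfspace. Consecutive steps are then orthogonal. Without parameters or restarts, the iterates converge with the R-linear factor $(1-\tau)/(1+\tau)$ per cycle, where $\tau=r/\|x^0-u\|$. The asymptotic factor is at most $(1-\sin\theta)/(1+\sin\theta)$, where $\theta$ is the angle between the sets at the limit. This is the conjugate gradient bound for two subspaces, and no smoothness is assumed. Both factors are sharp for the method.

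For strictly feasible systems $Ax\le b$ we obtain a diagonally scaled simultaneous algorithm with these rates, using one product with $A$ and one with $A^T$ per iteration. In contrast, the original algorithm, which aggregates before imposing the halfspace, can need order $\tau^{-2}$ iterations even with unlimited memory.

**Keywords:** projected aggregation methods, alternating projections, conjugate gradients, incomplete projections, oblique projections

The convex feasibility problem asks for a point of a non-empty intersection

$$C=\bigcap\nolimits_{i=1}^m C_i$$

of closed convex subsets of $\Re^n$. Projection algorithms are a standard tool for it (Bauschke and Borwein, 1996), and their main weakness is zigzagging. If a ball $B(u,r)$ lies in $C_1$ and $u\in C_2$, alternating projections converge linearly (Gubin et al., 1967). However, the factor per cycle can be arbitrarily close to $1-\tau^2$, where $\tau=r/\|x^0-u\|$. Locally the worst factor is $\cos^2\theta$, where $\theta$ is the angle between the sets (Lewis et al., 2009).

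Echebest et al. (2005), building on García-Palomares and González-Castaño (1998), proposed a remedy for linear inequalities. Their algorithm ACEOP aggregates the violated constraints into one halfspace, and projects onto its intersection with the halfspace left by the previous step. Related corrections appear in Camerini et al. (1975) and Kiwiel (1995). For equations with fixed weights this is the conjugate gradient method of Craig (1955); see also Goujaud et al. (2022). There it reduces the iteration bound to its square root. For inequalities, Echebest et al. proved convergence and an improvement in each corrected step. They did not determine whether the square root survives. In smooth convex minimization, the classical nonlinear conjugate gradient methods can be worse than steepest descent (Das Gupta et al., 2023).

Faster rates are known by other means. Restarted fast gradient methods give a factor $1-c\tau$ for an absolute constant $c>0$ (Necoara et al., 2019). For two subspaces, the conjugate gradient factor

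$$\frac{1-\sin\theta}{1+\sin\theta} \tag{1}$$

is also reached by relaxed methods whose parameters are computed from $\theta$ (Fält and Giselsson, 2017; Aragón Artacho and Campoy, 2019). Fält and Giselsson (2021) carry this over to smooth manifolds, and to convex sets once the iterates have identified smooth pieces of the boundaries. Superlinear convergence is possible when many supporting halfspaces are stored (Pang, 2015).

In this paper we prove that the single halfspace of Echebest et al. suffices for the conjugate gradient rate, provided that it is imposed inside the projection onto each set. The only assumption on the two closed convex sets is $\operatorname{int}C_1\cap C_2\ne\emptyset$. We obtain the global factor $(1-\tau)/(1+\tau)$ and the asymptotic factor (1), without knowledge of $\tau$ or $\theta$. Projection onto a set cut by a halfspace is a known operation (Solodov and Svaiter, 1999), and it reduces to a monotone equation in one unknown. To our knowledge, these rates have not been proved before for a method with one stored halfspace on general convex sets.

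Section 1 presents the scheme and applies it to the block of all violated constraints, to two convex sets, and to sparse linear inequalities. Section 2 gives three examples. They show that the two-set factors are sharp, that order $1/\tau$ cycles are necessary for methods built from projections and linear combinations, and that ACEOP can need order $1/\tau^2$ iterations. Section 3 contains the conclusions.

## 1. Algorithms and convergence properties

The inner product may be $\langle x,y\rangle=x^TGy$ for any positive definite $G$, so oblique projections are included. Norms, closed balls, normal cones and the projection $P_S$ refer to this inner product.

Given iterates $x^k\ne x^{k+1}$, we write

$$d^k=x^{k+1}-x^k,\qquad \delta_k=\|d^k\|,\qquad h_k(x)=\frac{\langle d^k,x-x^{k+1}\rangle}{\delta_k^2},\qquad H_k=\{x:h_k(x)\ge0\},$$

and $H_{-1}=\Re^n$. In this notation, the step of ACEOP for $Ax\le b$, with unit rows, equal weights and $G=I$, is

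$$x^{k+1}=P_{T_k\cap H_{k-1}}(x^k),\qquad T_k=\{x:(Ax^k-b)_+^T(Ax-b)\le0\}. \tag{2}$$

We replace $T_k$ by a set that contains the previous iterate.

**Algorithm 1.** Right-angle scheme (*k-th iteration*). Given $x^k\notin C$:

- Choose a closed convex set $S_k\supset C$ with $x^k\notin S_k$ and, if $k\ge1$,
$$x^{k-1}\in S_k. \tag{3}$$
- Define $x^{k+1}=P_{S_k\cap H_{k-1}}(x^k)$.

If an iterate belongs to $C$, the algorithm stops and we regard the sequence as constant from then on. Statements about $\delta_k$ refer to steps actually performed.

We assume that $B(u,r)\subset S_0$ for some $u\in C$ and $r>0$, and we put

$$R=\|x^0-u\|,\qquad \tau=\frac rR<1,\qquad q=\frac{1-\tau}{1+\tau},\qquad \mu_k=h_k(u).$$

Algorithm 1 uses none of these quantities.

**Lemma 1.** Algorithm 1 is well defined, and the following hold.

(i) $C\subset H_k$, and for every $z$,
$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-\delta_k^2\,(1+2h_k(z)). \tag{4}$$

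(ii) For $k\ge1$ there is $\beta_k>0$ such that
$$x^{k+1}=P_{S_k}(x^k+\beta_kd^{k-1}),\qquad \langle d^k,d^{k-1}\rangle=0,\qquad \alpha_k:=\beta_k\frac{\delta_{k-1}^2}{\delta_k^2}\ge1.$$

(iii) Let $\ell_0=h_0$, and $\ell_k=h_k-\alpha_kh_{k-1}$ for $k\ge 1$. Then $\ell_k\ge0$ on $S_k$ and $\ell_k(x^{k+1})=0$.

(iv) $\mu_0\ge r/\delta_0$, and $\mu_k\ge\alpha_k\mu_{k-1}>0$ for $k\ge1$.

*Proof.* If $C\subset H_{k-1}$, the projection exists, and its variational characterization gives $C\subset S_k\cap H_{k-1}\subset H_k$. Expanding the square gives (4). This proves (i) by induction. For $k=0$, statements (iii) and (iv) follow from $B(u,r)\subset S_0\subset H_0$.

Let $k\ge1$ and suppose $\mu_{k-1}>0$. Then $u\in S_k\cap\operatorname{int}H_{k-1}$, so the constraint $x\in H_{k-1}$ has a Lagrange multiplier $\beta_k\ge0$. Thus $\langle d^k,d^{k-1}\rangle\ge0$, $\beta_k\langle d^k,d^{k-1}\rangle=0$, and

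$$\langle d^k-\beta_kd^{k-1},\,z-x^{k+1}\rangle\ge0\qquad\text{for all }z\in S_k. \tag{5}$$

By (3) we may take $z=x^{k-1}$, which gives

$$\beta_k\delta_{k-1}^2\ge\delta_k^2+\langle d^k,d^{k-1}\rangle\ge\delta_k^2>0.$$

Hence $\beta_k>0$, the two steps are orthogonal, and $\alpha_k\ge1$. Together with (5) this is (ii). By orthogonality, the left side of (5) equals $\delta_k^2\ell_k(z)$, which proves (iii). Taking $z=u$ proves (iv). □

**Remark 1.** Lemma 4 of Echebest et al. (2005) separates the newly violated constraints from those that remain violated. It shows that the direction formed from the first group makes an obtuse angle with the previous step. Condition (3) says that only this group is present. The additional fact we need is $\alpha_k\ge1$: in the recursion $h_k=\ell_k+\alpha_kh_{k-1}$, the weight of an old cut never decreases.

**Remark 2.** The function

$$\varphi_k(\beta)=\langle d^{k-1},\,P_{S_k}(x^k+\beta d^{k-1})-x^k\rangle \tag{6}$$

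is continuous and nondecreasing, because $P_{S_k}$ is continuous and monotone. Every root $\beta\ge0$ satisfies the optimality conditions above and yields $x^{k+1}$. Moreover $\varphi_k(0)<0$, since otherwise zero would be a multiplier.

**Lemma 2.** The following hold.

(i) If $k\ge1$ and $B(u,r)\subset S_k$, then $\mu_k-\mu_{k-1}\ge r\,(\delta_k^{-2}+\delta_{k-1}^{-2})^{1/2}$.

(ii) $\mu_k\delta_k\le R$, and $\mu_k^2\delta_k^2+\mu_{k-1}^2\delta_{k-1}^2\le R^2$ for $k\ge1$.

(iii) $\sum_k\mu_k\delta_k^2\le R^2/2$.

*Proof.* If $\ell_k\ge0$ on $B(u,r)$, then $\ell_k(u)\ge r\|\nabla\ell_k\|$. By orthogonality $\|\nabla\ell_k\|^2=\delta_k^{-2}+\alpha_k^2\delta_{k-1}^{-2}$, and (i) follows from $\alpha_k\ge1$.

The components of $u-x^{k+1}$ along the orthonormal vectors $d^k/\delta_k$ and $d^{k-1}/\delta_{k-1}$ are $\mu_k\delta_k$ and $\mu_{k-1}\delta_{k-1}$. Since $\|u-x^{k+1}\|\le R$ by (4), this gives (ii). Summing (4) with $z=u$ gives (iii). □

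We also use two classical facts (Gubin et al., 1967).

**Lemma 3.** (i) Let $S\supset B(u,r)$ be closed and convex, and let $\operatorname{dist}(x,S)\le\delta$ with $\delta>0$. Then $x'=(rx+\delta u)/(r+\delta)$ belongs to $S$, and $\|x'-x\|\le\delta\|x-u\|/r$.

(ii) If the iterates of Algorithm 1 satisfy $\operatorname{dist}(x^k,C)\to0$, they converge to some $x^*\in C$, and $\|x^k-x^*\|\le2\operatorname{dist}(x^k,C)$.

*Proof.* With $y=P_S(x)$, the point $x'$ is a convex combination of $y$ and $u+r(x-y)/\delta\in B(u,r)$. This gives (i). By (4), all iterates after $x^k$ lie in the ball with centre $P_C(x^k)$ and radius $\operatorname{dist}(x^k,C)$. This gives (ii). □

### 1.1. Algorithm RAB: one block of violated constraints

The simplest way to obtain (3) is to project onto all the violated constraints at once.

**Algorithm 2.** RAB (*k-th iteration*). Given $x^k\notin C$:

- Define $I^k=\{i:x^k\notin C_i\}$ and $S_k=\bigcap_{i\in I^k}C_i$.
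- Compute $x^{k+1}=P_{S_k\cap H_{k-1}}(x^k)$.

Since $x^k\in S_{k-1}$, the sets $I^k$ and $I^{k-1}$ are disjoint. Hence (3) holds.

**Theorem 1.** If $B(u,r)\subset C$, then RAB converges to some $x^*\in C$, and

$$\|x^k-x^*\|\le2\tau^{-2}q^k\operatorname{dist}(x^0,C).$$

*Proof.* The Cauchy–Schwarz inequality and Lemma 2(i)–(ii) give

$$\mu_k+\mu_{k-1}\le R\,(\delta_k^{-2}+\delta_{k-1}^{-2})^{1/2}\le(\mu_k-\mu_{k-1})/\tau .$$

Thus $\mu_k\ge\mu_{k-1}/q$, and $\delta_k\le R/\mu_k\le\tau^{-1}q^k\delta_0$. Every $C_i$ is within distance $\delta_k$ of $x^k$, so Lemma 3(i) gives $\operatorname{dist}(x^k,C)\le\delta_k/\tau$. Finally $\delta_0\le\operatorname{dist}(x^0,C)$, and Lemma 3(ii) applies. □

A step of RAB may be expensive. The next algorithm handles one set at a time.

### 1.2. Algorithm RAP: two convex sets

Let $C=C_1\cap C_2$. We assume

$$B(u,r)\subset C_1,\qquad u\in C_2,\qquad x^0\in C_2\setminus C_1. \tag{7}$$

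The set $C_2$ may have empty interior.

**Algorithm 3.** RAP (*k-th iteration*). Given $x^k\notin C$:

- Let $S_k=C_1$ if $k$ is even, and $S_k=C_2$ if $k$ is odd.
- If $k=0$, define $x^1=P_{C_1}(x^0)$.
- If $k\ge1$, find a root $\beta_k>0$ of (6) and define $x^{k+1}=P_{S_k}(x^k+\beta_kd^{k-1})$.

The odd iterates lie in $C_1$ and the even ones in $C_2$. Hence (3) holds and RAP is a case of Algorithm 1. A *cycle* consists of two steps.

#### 1.2.1. Convergence

**Theorem 2.** Under (7), RAP is Fejér-monotone with respect to $C$ and converges to some $x^*\in C$. For all $j\ge0$,

$$\tau\operatorname{dist}(x^{2j},C)\le\operatorname{dist}(x^{2j},C_1)\le\min\left\{\frac{q^{j-1}}{\tau}\operatorname{dist}(x^0,C_1),\ \frac{2r}{\tau^3(j+1)^3}\right\}. \tag{8}$$

Moreover, $\|x^{2j}-x^*\|\le2\operatorname{dist}(x^{2j},C)$.

*Proof.* Apply Lemma 3(i) with $S=C_1$ and $x=x^{2j}$. The point $x'$ also belongs to $C_2$, which gives the first inequality. For the second, put $M_j=\mu_{2j}$. Since

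$$\operatorname{dist}(x^{2j},C_1)\le\delta_{2j}\le R/M_j,$$

it suffices to bound $M_j$ from below.

*The geometric bound.* Let $c=(1+q)^{-1/2}$ and $s=q^{1/2}c$, so that $c^2+s^2=1$. Define

$$V_j=M_j+\frac{rs}{\delta_{2j+1}} .$$

For $j\ge1$, Lemma 2(i) and $\mu_{2j-1}\ge M_{j-1}$ give $M_j-M_{j-1}\ge rc/\delta_{2j}+rs/\delta_{2j-1}$. That is,

$$V_{j-1}\le M_j-\frac{rc}{\delta_{2j}} . \tag{9}$$

Lemma 2(ii) and $\mu_{2j+1}\ge M_j$ give $\delta_{2j}^2+\delta_{2j+1}^2\le R^2/M_j^2$. Two applications of the Cauchy–Schwarz inequality then yield

$$\frac{c^3}{\delta_{2j}}+\frac{s^3}{\delta_{2j+1}}\ge\frac1{c\,\delta_{2j}+s\,\delta_{2j+1}}\ge\frac{M_j}R .$$

We have $c=(1+q)c^3$, $qs=(1+q)s^3$ and $\tau(1+q)=1-q$. Therefore, by (9),

$$qV_j-V_{j-1}\ge-(1-q)M_j+r(1+q)\left(\frac{c^3}{\delta_{2j}}+\frac{s^3}{\delta_{2j+1}}\right)\ge0 .$$

Hence $M_j\ge V_{j-1}\ge q^{1-j}V_0\ge q^{1-j}r/\delta_0$. This gives the geometric bound for $j\ge1$, and the case $j=0$ is immediate.

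*The cubic bound.* With $M_{-1}=0$ we have $M_i-M_{i-1}\ge r/\delta_{2i}$ for all $i\ge0$. Thus

$$\sum_{i=0}^j\frac1{\delta_{2i}\sqrt{M_i}}\le\frac1r\sum_{i=0}^j\frac{M_i-M_{i-1}}{\sqrt{M_i}}\le\frac{2\sqrt{M_j}}r .$$

Hölder's inequality and Lemma 2(iii) give

$$(j+1)^3\le\left(\sum_{i=0}^jM_i\delta_{2i}^2\right)\left(\sum_{i=0}^j\frac1{\delta_{2i}\sqrt{M_i}}\right)^2\le\frac{2M_j}{\tau^2}.$$

This completes (8). The other assertions follow from Lemma 1(i) and Lemma 3(ii). □

Without an interior point we can enlarge $C_1$ to $C_1^\varepsilon=C_1+B(0,\varepsilon)$. The projection of $x$ onto $C_1^\varepsilon$ lies on the segment from $x$ to $P_{C_1}(x)$, so it is equally easy to compute.

**Corollary 1.** Suppose only that $C\ne\emptyset$ and $x^0\in C_2$.

(i) Applied to $C_1^\varepsilon$ and $C_2$, RAP finds $x\in C_2$ with $\operatorname{dist}(x,C_1)\le2\varepsilon$ within $2^{1/3}\operatorname{dist}(x^0,C)/\varepsilon$ cycles.

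(ii) Suppose also that $\operatorname{dist}(x,C)\le\kappa\operatorname{dist}(x,C_1)$ on $C_2$. Restart (i) repeatedly from the current point $x$, with $\varepsilon=\operatorname{dist}(x,C_1)/4$. Then each run halves the distance to $C_1$ within $6\kappa$ cycles.

*Proof.* If $x^0\in C_1^\varepsilon$, there is nothing to prove. Otherwise (7) holds for the enlarged pair, with $u=P_C(x^0)$ and $r=\varepsilon$. The cubic bound in (8) is at most $\varepsilon$ once $j+1\ge2^{1/3}/\tau$. This proves (i), and (ii) follows because $4\cdot2^{1/3}<6$. □

#### 1.2.2. The asymptotic rate

Assume (7), and let $N_i$ be the normal cone of $C_i$ at $x^*$. The *angle between the sets* at $x^*$ is the largest $\theta\in[0,\pi/2]$ such that

$$\langle p,p'\rangle\ge-\cos\theta\,\|p\|\,\|p'\|\qquad\text{for all }p\in N_1,\ p'\in N_2. \tag{10}$$

By (7), such vectors satisfy

$$\langle p,x^*-u\rangle\ge r\|p\|,\qquad\langle p',x^*-u\rangle\ge0. \tag{11}$$

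If $p,p'$ are unit vectors with $\langle p,p'\rangle=-c<0$, then (11) gives $\sqrt{1-c^2}=\|p+cp'\|\ge\tau$. Hence $\sin\theta\ge\tau$. We now show that $\sin\theta$, which may be much larger than $\tau$, governs the asymptotic rate.

The proof bounds the spectrum of a tridiagonal matrix formed from the coefficients of RAP. It borrows an idea from the analysis of the Lanczos process after loss of orthogonality (Paige, 1980; Greenbaum, 1989): an extreme eigenvalue that has stabilized has an eigenvector with a small residual. Here that eigenvector is positive, so it can be used to combine vectors in convex cones.

Suppose that RAP does not stop, and translate the sets so that $x^*=0$. By Lemma 3(i), the even iterate among $x^k,x^{k+1}$ is within $\delta_k/\tau$ of $C$. Fejér monotonicity and Lemma 3(ii) then give

$$\|x^{k+1}\|\le2\delta_k/\tau,\qquad\|x^k\|\le3\delta_k/\tau. \tag{12}$$

Put $\Lambda_0=1$ and $\Lambda_k=\alpha_1\cdots\alpha_k$. This sequence is nondecreasing. With $c_{-1}=t_{-1}=0$, define

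$$c_k=\frac1{\Lambda_k\delta_k^2},\qquad f_k=\sqrt{c_k+c_{k-1}},\qquad t_k=\frac{c_k}{f_kf_{k+1}}\in(0,1],\qquad y^k=f_kx^k,$$

$$\nu^k=y^k-t_ky^{k+1}-t_{k-1}y^{k-1}. \tag{13}$$

Terms with index $-1$ are omitted. The definitions give

$$f_k=t_kf_{k+1}+t_{k-1}f_{k-1}. \tag{14}$$

**Lemma 4.** The following hold.

(i) $\nu^k$ is an outer normal of $S_k$ at $x^{k+1}$, and $\Lambda_k^{-1/2}\le\|\nu^k\|\le1$.

(ii) $\|y^{k+1}\|\le4\tau^{-1}\Lambda_k^{-1/2}$.

(iii) Either (a) every $\nu^k$ is an outer normal of $S_k$ at $0$, or (b) $\{\Lambda_k\}$ is bounded.

*Proof.* We have

$$f_k\nu^k=c_{k-1}d^{k-1}-c_kd^k=-\nabla\ell_k/\Lambda_k,$$

which is an outer normal by Lemma 1(iii). By orthogonality, $f_k^2\|\nu^k\|^2=c_k/\Lambda_k+c_{k-1}/\Lambda_{k-1}$. This proves (i).

By (12), $\|y^{k+1}\|^2=(c_{k+1}+c_k)\|x^{k+1}\|^2\le13/(\tau^2\Lambda_k)$, which gives (ii).

If $h_k(0)=0$ for all $k$, then $\ell_k(0)=0$ for all $k$, and (a) holds. Otherwise $h_i(0)>0$ for some $i$. Since $0\in S_k$, Lemma 1(iii) gives $h_k(0)\ge(\Lambda_k/\Lambda_i)h_i(0)$ for $k\ge i$. On the other hand, $h_k(0)\le\|x^{k+1}\|/\delta_k\le2/\tau$. Thus (b) holds. □

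For $K<L$, let $J(K,L)$ be the symmetric tridiagonal matrix on the indices $K,\dots,L$ with zero diagonal and off-diagonal entries $t_K,\dots,t_{L-1}$. It is nonnegative and irreducible, so its norm equals its largest eigenvalue $\lambda(K,L)$. By (14), $\lambda(K,L)\le1$. This eigenvalue increases with the interval of indices, so the limits

$$\lambda_K=\lim_{L\to\infty}\lambda(K,L),\qquad\lambda_\infty=\lim_{K\to\infty}\lambda_K$$

exist, and $\lambda_K$ is nonincreasing.

**Lemma 5.** $\lambda_\infty\le\cos\theta$.

*Proof.* We may assume $\lambda_\infty>0$. We choose a sequence of intervals $[K,L]$ according to Lemma 4(iii).

- In case (a), take $K=0$, let $L\to\infty$, and put $J'=J(0,L+1)$.
- In case (b), let $K\to\infty$, choose $L>K$ with $\lambda(K,L)\ge\lambda_K-1/K$, and put $J'=J(K-1,L+1)$.

Write $\lambda=\lambda(K,L)$, and let $\lambda'$ be the largest eigenvalue of $J'$. In both cases $\lambda'-\lambda\to0$ and $\lim\lambda\ge\lambda_\infty$. All $o(\cdot)$ terms below refer to this sequence of intervals.

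Let $\psi$ be the positive unit eigenvector of $J(K,L)$, extended by zero. The matrix $\lambda'I-J'$ is positive semidefinite and has norm at most 2. Hence

$$\|(\lambda'I-J')\psi\|_2^2\le2\,\psi^T(\lambda'I-J')\psi=2(\lambda'-\lambda).$$

The components outside $[K,L]$ therefore satisfy

$$t_L\psi_L\to0,\qquad t_{K-1}\psi_K\to0. \tag{15}$$

Put $\Psi=\sum_{k\text{ even}}\psi_k$. The eigenvalue equation gives $\sum_{k\text{ even}}\psi_k^2=\sum_{k\text{ odd}}\psi_k^2$ and $\lambda\sum_{k\text{ odd}}\psi_k\le2\Psi$. Thus

$$\Psi\ge2^{-1/2},\qquad\sum_k\psi_k\le(1+2/\lambda)\Psi. \tag{16}$$

Let $\bar\nu^k$ be the projection of $\nu^k$ onto the normal cone of $S_k$ at $0$, and let

$$\eta=\max_{K\le k\le L}\|\nu^k-\bar\nu^k\|/\|\nu^k\|.$$

In case (a), $\eta=0$. In case (b), $\eta\to0$, because any cluster point of unit normals at points tending to $0$ is a normal at $0$. Define

$$p=\sum_{k\text{ even}}\psi_k\bar\nu^k\in N_1,\qquad p'=\sum_{k\text{ odd}}\psi_k\bar\nu^k\in N_2,$$

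$$X=\sum_{k\text{ even}}\psi_ky^k,\qquad Y=\sum_{k\text{ odd}}\psi_ky^k .$$

The odd iterates lie in $C_1$ and the even ones in $C_2$, so

$$\langle p,Y\rangle\le0,\qquad\langle p',X\rangle\le0. \tag{17}$$

The interior ball prevents cancellation in $p$. Indeed, (11) and Lemma 4(i) give

$$\|p\|\ge\frac{\langle p,-u\rangle}R\ge\tau\sum_{k\text{ even}}\psi_k\|\bar\nu^k\|\ge\tau(1-\eta)\,\Psi\,\Lambda_L^{-1/2}. \tag{18}$$

Multiply (13) by $\psi_k$, sum over each parity, and use the eigenvalue equation. This yields

$$p=X-\lambda Y+e,\qquad p'=Y-\lambda X+e',$$

where

$$\|e\|+\|e'\|\le t_L\psi_L\|y^{L+1}\|+t_{K-1}\psi_K\|y^{K-1}\|+\eta\sum_k\psi_k .$$

The first term is $o(\|p\|)$ by (15), (16), (18) and Lemma 4(ii). In case (a) the other two terms vanish. In case (b) they are $o(\|p\|)$ by the same estimates, because $\Lambda_L$ is bounded. Therefore

$$p'+\lambda p=(1-\lambda^2)Y+o(\|p\|),\qquad p+\lambda p'=(1-\lambda^2)X+o(\|p\|).$$

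Take the inner product of the first identity with $p$ and of the second with $p'$. Adding them and using (17), we get

$$2\langle p,p'\rangle+\lambda\,(\|p\|^2+\|p'\|^2)\le o(\|p\|^2+\|p'\|^2).$$

By (10), the left side is at least $(\lambda-\cos\theta)(\|p\|^2+\|p'\|^2)$. Since $p\ne0$ eventually, $\lim\lambda\le\cos\theta$. □

**Theorem 3.** Under (7), let $\theta$ be the angle between the sets at the limit $x^*$ of RAP. Then

$$\limsup_{j\to\infty}\|x^{2j}-x^*\|^{1/j}\le\frac{1-\sin\theta}{1+\sin\theta}.$$

*Proof.* We may assume that RAP does not stop. Fix $\gamma\in(\cos\theta,1)$, and put $\rho=\gamma/(1+\sqrt{1-\gamma^2})$. By Lemma 5 there is $K\ge1$ such that $J=J(K,L)$ has norm at most $\gamma$ for all $L>K$.

We bound the entries of $(I-J)^{-1}$ as in Demko et al. (1984). The generating function of the Chebyshev polynomials $\mathcal T_l$ gives

$$(I-J)^{-1}=\frac{1+\rho^2}{1-\rho^2}\Big(I+2\sum_{l\ge1}\rho^l\,\mathcal T_l(J/\gamma)\Big).$$

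The matrix $\mathcal T_l(J/\gamma)$ has norm at most 1, and its $(i,k)$ entry vanishes when $|i-k|>l$. So the $(i,k)$ entry of $(I-J)^{-1}$ is at most $\Gamma\rho^{|i-k|}$, where $\Gamma$ depends only on $\gamma$.

By (14), the vector $(I-J)(f_K,\dots,f_L)^T$ has first entry $t_{K-1}f_{K-1}$, last entry $t_Lf_{L+1}$, and zeros in between. Also $t_Lf_{L+1}=c_L/f_L\le\sqrt{c_L}\le1/\delta_L$. Hence

$$f_k\le\Gamma\rho^{k-K}f_{K-1}+\Gamma\rho^{L-k}/\delta_L\qquad(K\le k\le L). \tag{19}$$

Lemmas 1(iv) and 2(ii) give $\delta_k\le R/(\Lambda_k\mu_0)$, so $f_k\ge\sqrt{c_k}\ge\mu_0/R$ for every $k$. Fix $k$ so large that the first term on the right of (19) is at most $\mu_0/(2R)$. Then (19) gives $\delta_L=O(\rho^L)$, and (12) gives $\|x^L-x^*\|=O(\rho^L)$. Finally, $\rho^2$ tends to (1) as $\gamma\downarrow\cos\theta$. □

#### 1.2.3. Incomplete projections

For general sets, a root of (6) can only be approximated. For $k\ge1$, we call $x^{k+1}\in S_k$ an *incomplete step with tolerance* $\eta$ if $\langle d^k,d^{k-1}\rangle=0$ and, for some $\beta_k\ge0$,

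$$\langle d^k-\beta_kd^{k-1},\,z-x^{k+1}\rangle\ge-\eta\,\delta_k^2\qquad\text{for all }z\in S_k. \tag{20}$$

**Theorem 4.** Assume (7). Let the first step of RAP be exact, and let the others be incomplete with tolerance $0<\eta\le\tau/4$. Then:

(i) $\delta_k\le R(1-\tau)^{k/4}$, and the iterates converge to a point of $C$.

(ii) Let $0<\varepsilon<R$. Until an iterate satisfies $\operatorname{dist}(x^k,S_k)\le\varepsilon$, each incomplete step can be computed with $O(\log(R/(\eta\varepsilon)))$ ordinary projections onto $S_k$.

*Proof.* (i) Define $\alpha_k$ and $\ell_k$ as in Lemma 1. By (20), $\ell_k\ge-\eta$ on $S_k$. Evaluating at $x^{k-1}$ gives $\alpha_k\ge1-\eta$.

Suppose that $\mu_0,\dots,\mu_{k-1}$ are positive. The identity (4) gives $(1+\mu_k)\delta_k\le\|x^k-u\|\le R$, so $r/\delta_k\ge\tau(1+\mu_k)$. For $k=0$ this yields $1+\mu_0\ge(1-\tau)^{-1}$. For $k\ge 1$ we have $\ell_k(u)\ge-\eta$, and $\ell_k(u)\ge-\eta+r/\delta_k$ if $k$ is even. Hence

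$$1+\mu_k\ge(1-\eta)(1+\mu_{k-1})\quad(k\text{ odd}),\qquad 1+\mu_k\ge\frac{1-\eta}{1-\tau}\,(1+\mu_{k-1})\quad(k\text{ even}).$$

Since $1-\eta\ge(1-\tau)^{1/4}$, induction gives

$$1+\mu_{2j}\ge(1-\tau)^{-1-j/2},\qquad1+\mu_{2j+1}\ge(1-\tau)^{-3/4-j/2}.$$

In particular $\mu_k\ge\tau/2$, and $\delta_k\le R/(1+\mu_k)\le R(1-\tau)^{k/4}$. The steps are summable and the iterates alternate between the sets, so the limit belongs to $C$.

(ii) Since $\mu_{k-1}>0$, the proof of Lemma 1(ii) and Remark 2 still apply to the exact step from $x^k$. Let $\beta^*$ be a root of (6), and let $y$ be the corresponding projection. Inequality (5) at $z=u$ gives

$$\beta^*\delta_{k-1}^2\mu_{k-1}\le\langle y-x^k,u-y\rangle\le R^2/4 .$$

As $\delta_{k-1}>\varepsilon$, we get $\beta^*\le R^2/(2\tau\varepsilon^2)$. Doubling from $\beta=1$ and then bisecting, we find within the stated number of projections values $0\le\beta_-<\beta_+$ with

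$$\varphi_k(\beta_-)<0\le\varphi_k(\beta_+),\qquad(\beta_+-\beta_-)\,\delta_{k-1}\le4\sqrt\eta\,\operatorname{dist}(x^k,S_k).$$

Put $y_\pm=P_{S_k}(x^k+\beta_\pm d^{k-1})$ and $n_\pm=x^k+\beta_\pm d^{k-1}-y_\pm$. Choose $\omega\in[0,1]$ with $\omega\varphi_k(\beta_+)+(1-\omega)\varphi_k(\beta_-)=0$. Let $x^{k+1}$, $\beta_k$ and $\bar n$ be the corresponding convex combinations of $y_\pm$, $\beta_\pm$ and $n_\pm$.

Then $x^{k+1}\in S_k$, the steps are orthogonal, and $\bar n=\beta_kd^{k-1}-d^k$. For $z\in S_k$ we have $\langle n_\pm,z-y_\pm\rangle\le0$, and therefore

$$\langle\bar n,z-x^{k+1}\rangle\le\omega(1-\omega)\langle n_+-n_-,\,y_+-y_-\rangle\le\frac{(\beta_+-\beta_-)^2\delta_{k-1}^2}{16}\le\eta\,\delta_k^2 .$$

The middle inequality uses $\langle v,w\rangle\le\|v+w\|^2/4$. This is (20). □

### 1.3. Algorithm RAD: diagonally scaled simultaneous projections

We return to $C=\{x:Ax\le b\}$, with $A\in\Re^{m\times n}$. From now on, norms without a subscript are Euclidean.

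Let $D$ be a positive diagonal matrix with $A^TA\preceq D$. Suppose that the rows have unit norm and column $j$ has $s_j\ge1$ nonzero entries. Then the Cauchy–Schwarz inequality, applied to each row, shows that $D=\operatorname{diag}(s_j)$ is admissible. This is the sparsity scaling of Censor et al. (2008). Any $D=cI$ with $c\ge\|A\|^2$ is also admissible.

Put $Q=(D-A^TA)^{1/2}$, and write $[v,w]$ for the point $(v,Qw)\in\Re^m\times\Re^n$. In the spirit of Pierra (1984), we apply RAP to the sets

$$C_1=\{(v,z):v\le b\},\qquad C_2=\{[Ax,x]:x\in\Re^n\}. \tag{21}$$

The map $x\mapsto[Ax,x]$ is an isometry for $\|\cdot\|_D$. The matrix $Q$ is never computed, because

$$\|[v,w]\|^2=\|v\|^2+\|w\|_D^2-\|Aw\|^2,\qquad P_{C_1}[v,w]=[\min(v,b),w],$$

$$P_{C_2}[v,w]=[Ap,p],\qquad p=w+D^{-1}A^T(v-Aw).$$

Here the minimum is taken componentwise.

**Algorithm 4.** RAD (*j-th iteration*). Given $x^j\notin C$ and vectors $\bar v\in\Re^m$, $\bar w\in\Re^n$, both zero for $j=0$:

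- Find $\beta\ge0$ such that
$$\bar v^T\min(\beta\bar v,\,b-Ax^j)+\beta\,(\|\bar w\|_D^2-\|A\bar w\|^2)=0. \tag{22}$$
- Define $v=\min(\beta\bar v,\,b-Ax^j)$, $w=\beta\bar w$ and $p=w+D^{-1}A^T(v-Aw)$.
- Compute $\lambda=(\|v\|^2+\|w\|_D^2-\|Aw\|^2)/\|p\|_D^2$.
- Define $x^{j+1}=x^j+\lambda p$, and update $\bar v=\lambda Ap-v$, $\bar w=\lambda p-w$.

The vectors $Ax^j$ and $A\bar w$ are updated from $Ap$. Each iteration therefore needs one product with $A$ and one with $A^T$. The left side of (22) is nondecreasing and piecewise linear, with at most $m$ breakpoints, so sorting gives an exact root. The remaining work is $O(n+m\log m)$, and the additional storage is $O(m+n)$.

**Theorem 5.** Suppose that $A\hat x\le b-r\mathbf 1$ for some $r>0$, and that $x^0\notin C$. Put $\tau=r/\|x^0-\hat x\|_D$ and $q=(1-\tau)/(1+\tau)$. Then RAD is well defined, is Fejér-monotone in $\|\cdot\|_D$, and converges to some $x^*\in C$. Moreover:

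(i) For all $j\ge0$,
$$\tau\operatorname{dist}_D(x^j,C)\le\|(Ax^j-b)_+\|\le\min\left\{\frac{q^{j-1}}\tau\|(Ax^0-b)_+\|,\ \frac{2r}{\tau^3(j+1)^3}\right\}.$$

(ii) Suppose that RAD does not stop. Let $A_*$ consist of the rows active at $x^*$, and let
$$\sigma=\min\{\|D^{-1/2}A_*^Ty\|:\ y\ge0,\ \|y\|=1\}.$$
Then $\sigma\ge\tau$, and
$$\limsup_{j\to\infty}\|x^j-x^*\|_D^{1/j}\le\frac{1-\sigma}{1+\sigma}.$$

*Proof.* Condition (7) holds for the sets (21), with $u=[A\hat x,\hat x]$. We check that one iteration of RAD is one cycle of RAP.

Let $z=[Ax^j,x^j]$ be the current point, and let $[\bar v,\bar w]$ be the previous step. Equation (22) says that (6) vanishes, so the step onto $C_1$ is $d=[v,w]$. This also holds for $j=0$.

Since $C_2$ is a subspace containing $z$, the next point has the form $z+\lambda P_{C_2}d$. Orthogonality of the two steps gives $\lambda\|P_{C_2}d\|^2=\|d\|^2>0$. Thus $p\ne0$, and $\lambda$ is as in Algorithm 4. If RAP stops at $z+d$, the same formulas give that point, with $\lambda=1$. The new previous step is $\lambda[Ap,p]-[v,w]$.

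The distance from $[Ax,x]$ to $C_1$ is $\|(Ax-b)_+\|$, so Theorem 2 gives convergence and (i).

At the limit, $N_2=C_2^\perp$, and $N_1$ consists of the points $(y,0)$ with $y\ge0$ supported on the active rows. Since $\|P_{C_2}(y,0)\|=\|D^{-1/2}A^Ty\|$, we have $\sin\theta=\sigma$. Theorem 3 gives (ii). □

**Remark 3.** If the active rows are independent, $\sigma$ is at least the smallest singular value of $A_*D^{-1/2}$. The factor in (ii) is the conjugate gradient bound for equations whose singular values lie in $[\sigma,1]$. RAD attains it without identifying the active set, and the theorem needs no nondegeneracy assumption.

## 2. Worst-case examples

The following problems are solved exactly. The first shows that the factors in Theorems 2 and 3 cannot be improved for RAP.

**Proposition 1.** For every $\theta\in(0,\pi/2)$ there are two polyhedra in $\Re^2$ and a starting point such that RAP converges to $0$, the angle there is $\theta$, and

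$$\|x^{2j}\|=\left(\frac{1-\sin\theta}{1+\sin\theta}\right)^j .$$

Condition (7) holds for this problem with any prescribed $\tau\in(0,\sin\theta)$.

*Proof.* Let $\rho=\cos\theta/(1+\sin\theta)$, so that $(1+\rho^2)\cos\theta=2\rho$. Put $x^k=\rho^k(1,0)$ for even $k$, and $x^k=\rho^k(\cos\theta,\sin\theta)$ for odd $k$. Consecutive steps are orthogonal, and $d^0=\sin\theta\,(-1,\rho)$. Define

$$C_1=\{\xi:\xi_2\cos\theta\ge\xi_1\sin\theta\}\cap H_0,\qquad C_2=\{\xi:\xi_2\le0\}.$$

Since $\langle d^0,-x^1\rangle=\rho\cos\theta-\rho^2>0$, the origin is interior to $H_0$. Thus the odd points lie in $C_1$, $x^1=P_{C_1}(x^0)$, and the angle at $0$ is $\theta$.

For $k\ge1$,

$$x^k+\rho^2d^{k-1}-x^{k+1}=(1+\rho^2)\Big(x^k-\frac{\cos\theta}\rho\,x^{k+1}\Big).$$

The vector in parentheses is $x^k$ minus its projection onto the line spanned by $x^{k+1}$. It is therefore an outer normal of $S_k$ at $x^{k+1}$. By Remark 2, RAP generates this sequence, with $\beta_k=\rho^2$.

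Finally, take $u=(-L,0)$ with $L>0$, and $r=L\sin\theta$. The ball $B(u,r)$ lies in the first halfplane defining $C_1$. The point $u$ lies in $H_0$, at a distance from its boundary larger than

$$L/\sqrt{1+\rho^2}=L\sqrt{(1+\sin\theta)/2}\ge r.$$

So (7) holds with $\tau=L\sin\theta/(L+1)$. □

By (8), RAP finds a point of $C_2$ within distance $r$ of $C_1$ in at most $2^{1/3}/\tau$ cycles. To compare this with other methods, consider those that start at $0$ and form new points only by linear combinations and by projections onto $C_1$ or $C_2$. For them, a cycle may contain any number of projections onto $C_1$, followed by any number onto $C_2$. The next example adapts the chain in Nesterov (2004, Section 2.1.2).

**Proposition 2.** For every even $N\ge2$ there is a problem in $\Re^N$ satisfying (7), with $x^0=0$ and $\tau=1/(3N)$, on which every such method needs at least $1/(6\tau)$ cycles to find a point of $C_2$ within distance $r$ of $C_1$.

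*Proof.* Put $\xi_0=1$. Let $L_1$ be defined by $\xi_i=\xi_{i-1}$ for odd $i$, and $C_2$ by $\xi_i=\xi_{i-1}$ for even $i$, where $1\le i\le N$. Take

$$r=\frac1{3\sqrt N},\qquad C_1=L_1+B(0,r),\qquad u=(1,\dots,1).$$

The span of the first $i$ coordinate vectors is invariant under $P_{C_1}$ for odd $i$, and under $P_{C_2}$ for even $i$. Hence every point formed in fewer than $N/2$ cycles has $\xi_N=0$.

If such a point lies in $C_2$, the $N/2$ differences $\xi_{i-1}-\xi_i$ with odd $i$ sum to 1. Its squared distance to $L_1$ is at least half the sum of their squares, hence at least $1/N$. Its distance to $C_1$ is therefore at least $2r$. □

The last example concerns the original algorithm (2). Two constraints remain violated throughout, and condition (3) fails.

**Proposition 3.** For every $N\ge1$ there are a system of $N+2$ inequalities with unit rows in $\Re^{N+2}$ and a point $x^0$ with the following properties.

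(i) $\|A\|^2\le6$, and $C$ contains a ball $B(u,r)$ with $\|x^0-u\|/r\le19\sqrt N$.

(ii) ACEOP, with equal weights and either $G=I$ or $G=\operatorname{diag}(1/s_j)$, satisfies
$$\operatorname{dist}(x^k,C)\ge2^{-1/2}\operatorname{dist}(x^0,C)\qquad\text{for all }k\le N.$$
This remains true if any of the earlier halfspaces $T_i$ and $H_i$ are added to the intersection in (2).

(iii) RAD with $D=6I$ satisfies $\operatorname{dist}(x^j,C)\le\frac13\operatorname{dist}(x^0,C)$ for all $j\ge138\sqrt N$.

*Proof.* Use the variables $\xi_0,\dots,\xi_{N-1},t,y$, and write $\zeta=t/\sqrt N$. Consider the system

$$\sqrt{13}\,\xi_0-2\zeta\le0,\qquad3\xi_i-2\xi_{i-1}-2\zeta\le0\quad(1\le i<N),\qquad\zeta\pm\sqrt{13+3/N}\;y\le0 .$$

We number the first $N$ constraints from $0$ to $N-1$. All rows have norm $(13+4/N)^{1/2}$, and $A$ is obtained by dividing by this number. The values of the constraints below are given before the division. The starting point is

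$$\xi_0=3/\sqrt{13},\qquad\xi_i=1\ \ (i\ge1),\qquad\zeta=1,\qquad y=0 .$$

(i) The column blocks for $\xi$, $t$ and $y$ have squared norms at most $(\sqrt{13}+2)^2$, $6$ and $32$. Hence $\|A\|^2\le70/13<6$. At the point $u$ with $\xi_i=-3$, $\zeta=-1$, $y=0$, every constraint has value at most $-1$. So we may take $r=17^{-1/2}$, while $\|x^0-u\|^2\le20N$.

(ii) Let $G=I$. We claim that, for $k\le N$, the iterate $x^k$ is obtained from $x^0$ by setting $\xi_0,\dots,\xi_{k-1}$ to zero.

Assume this up to some $k<N$. At $x^k$, constraint $k$ and the last two constraints have value 1, and all the others are negative. Adding the three violated constraints gives

$$T_0=\{\xi_0\le0\},\qquad T_k=\{3\xi_k\le2\xi_{k-1}\}\quad(k\ge1).$$

For $k\ge1$ we also have $H_{k-1}=\{\xi_{k-1}\le0\}$. Thus $T_k\cap H_{k-1}\subset\{\xi_k\le0\}$. The projection of $x^k$ onto $\{\xi_k\le0\}$ sets $\xi_k$ to zero. It belongs to $T_k$ and to all earlier $T_i$ and $H_i$. So it equals $x^{k+1}$ whichever earlier halfspaces are added, and the claim follows.

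Every feasible point has $t\le0$, while these iterates have $t=\sqrt N$. Hence $\operatorname{dist}(x^k,C)\ge\sqrt N$. Since $0\in C$, we have $\operatorname{dist}(x^0,C)\le\sqrt{2N}$.

A generic rotation of the variables makes all entries of $A$ nonzero and preserves the facts above. After it, $\operatorname{diag}(1/s_j)$ is a multiple of $I$, so both metrics give the same iterates.

(iii) Theorem 5 applies with $\hat x=u$ and $\tau\ge(2040N)^{-1/2}\ge1/(46\sqrt N)$. For $j\ge138\sqrt N$ it gives

$$\operatorname{dist}(x^j,C)\le\frac{2\|x^0-u\|}{\tau^3(j+1)^3}\le\frac{2\sqrt{20N}}{27}<\frac{\sqrt N}3\le\frac13\operatorname{dist}(x^0,C).\qquad\square$$

## 3. Conclusions

The halfspace of Echebest et al. gives conjugate gradient acceleration when the set it is intersected with contains the previous iterate. Under an interior point condition, that inclusion forces consecutive steps to be orthogonal and prevents old cuts from losing weight. For two convex sets it yields the sharp factors of Theorems 2 and 3. For strictly feasible linear inequalities, RAD attains these factors with two matrix-vector products per iteration. Aggregating first can destroy the inclusion, and storing more aggregated halfspaces does not repair the worst case.

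The results without restarts need an interior point. Without one, we have only the enlarged and restarted method of Corollary 1. The bound in terms of the local angle is asymptotic, and the tolerance in Theorem 4 requires a lower bound on $\tau$. All results assume exact arithmetic, and the algorithms have not been tested numerically.

## References

Aragón Artacho, F.J. and R. Campoy. (2019). "Optimal Rates of Linear Convergence of the Averaged Alternating Modified Reflections Method for Two Subspaces." *Numerical Algorithms* 82, 397–421.

Bauschke, H.H. and J.M. Borwein. (1996). "On Projection Algorithms for Solving Convex Feasibility Problems." *SIAM Rev.* 38, 367–426.

Camerini, P.M., L. Fratta, and F. Maffioli. (1975). "On Improving Relaxation Methods by Modified Gradient Techniques." *Math. Programming Study* 3, 26–34.

Censor, Y., T. Elfving, G.T. Herman, and T. Nikazad. (2008). "On Diagonally Relaxed Orthogonal Projection Methods." *SIAM J. Sci. Comput.* 30, 473–504.

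Craig, E.J. (1955). "The N-Step Iteration Procedures." *J. Math. and Phys.* 34, 64–73.

Das Gupta, S., R.M. Freund, X.A. Sun, and A. Taylor. (2023). "Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses." arXiv:2301.01530.

Demko, S., W.F. Moss, and P.W. Smith. (1984). "Decay Rates for Inverses of Band Matrices." *Math. Comp.* 43, 491–499.

Echebest, N., M.T. Guardarucci, H.D. Scolnik, and M.C. Vacchino. (2005). "An Accelerated Iterative Method with Diagonally Scaled Oblique Projections for Solving Linear Feasibility Problems." *Annals of Operations Research* 138, 235–257.

Fält, M. and P. Giselsson. (2017). "Optimal Convergence Rates for Generalized Alternating Projections." arXiv:1703.10547.

Fält, M. and P. Giselsson. (2021). "Generalized Alternating Projections on Manifolds and Convex Sets." arXiv:2101.07286.

García-Palomares, U.M. and F.J. González-Castaño. (1998). "Incomplete Projection Algorithms for Solving the Convex Feasibility Problem." *Numerical Algorithms* 18, 177–193.

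Goujaud, B., A. Taylor, and A. Dieuleveut. (2022). "Quadratic Minimization: From Conjugate Gradient to an Adaptive Heavy-Ball Method with Polyak Step-Sizes." arXiv:2210.06367.

Greenbaum, A. (1989). "Behavior of Slightly Perturbed Lanczos and Conjugate-Gradient Recurrences." *Linear Algebra Appl.* 113, 7–63.

Gubin, L.G., B.T. Polyak, and E.V. Raik. (1967). "The Method of Projections for Finding the Common Point of Convex Sets." *USSR Comput. Math. and Math. Phys.* 7, 1–24.

Kiwiel, K.C. (1995). "Block-Iterative Surrogate Projection Methods for Convex Feasibility Problems." *Linear Algebra Appl.* 215, 225–259.

Lewis, A.S., D.R. Luke, and J. Malick. (2009). "Local Linear Convergence for Alternating and Averaged Nonconvex Projections." *Found. Comput. Math.* 9, 485–513.

Necoara, I., Yu. Nesterov, and F. Glineur. (2019). "Linear Convergence of First Order Methods for Non-Strongly Convex Optimization." *Math. Programming* 175, 69–107.

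Nesterov, Yu. (2004). *Introductory Lectures on Convex Optimization.* Boston: Kluwer.

Paige, C.C. (1980). "Accuracy and Effectiveness of the Lanczos Algorithm for the Symmetric Eigenproblem." *Linear Algebra Appl.* 34, 235–258.

Pang, C.H.J. (2015). "Set Intersection Problems: Supporting Hyperplanes and Quadratic Programming." *Math. Programming* 149, 329–359.

Pierra, G. (1984). "Decomposition through Formalization in a Product Space." *Math. Programming* 28, 96–115.

Solodov, M.V. and B.F. Svaiter. (1999). "A New Projection Method for Variational Inequality Problems." *SIAM J. Control Optim.* 37, 765–776.
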